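\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{mydef}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lm}{\mathcal{L}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Splitting Steepest Descent to All Orders:\\ How Many Offspring a Neuron Needs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many offspring a neuron must be split into in order to attain the
steepest descent of the loss to any prescribed order in the step size $\eps$.
Liu, Wu and Wang showed that two offspring attain it up to $O(\eps^3)$; with signed
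weights, four are known to suffice for the same accuracy.
We prove that for every $k\ge3$, accuracy $O(\eps^{k+1})$ requires exactly
$\binom{d+\lfloor k/2\rfloor}{d}$ offspring in the worst case, where $d$ is the number of
parameters of the neuron, and exactly one more if weights may be negative.
We also show that under a spectral gap, two offspring (four with signs) attain the
steepest descent with no error at all, and we compute the third-order term that they miss
when the gap closes. The counts apply to deep networks and to steepest descent in the
$\infty$-Wasserstein metric.
\end{abstract}

\section{Introduction}

A neural network can be grown by replacing a neuron with a weighted sum of nearby copies.
Each copy adds to the cost of the model, so one wants to know how many copies are worth
creating. \citet{liu2019} answered this question to second order. At a stable local
minimum, among all splittings whose offspring stay within distance $\eps$ of the parent,
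the best one is matched up to $O(\eps^3)$ by at most two offspring, placed along an
eigenvector of a \emph{splitting matrix}. \citet{wu2020} allowed negative weights and
found that four offspring are then enough, again up to $O(\eps^3)$. These results leave
open whether additional offspring help beyond second order, and by how much.

This work settles the question at every order. The least number of offspring that
guarantees the steepest descent up to $O(\eps^{k+1})$, for a neuron with $d$ parameters,
is as follows.
\begin{center}
\begin{tabular}{lccccc}
\toprule
 & $k=1$ & $k=2$ & $k=3$ & $k=4,5$ & any $k\ge3$\\
\midrule
positive weights & $1$ & $2$ & $d+1$ & $\binom{d+2}{2}$ & $\binom{d+\lfloor k/2\rfloor}{d}$\\[4pt]
signed weights & $2$ & $\min(d+2,4)$ & $d+2$ & $\binom{d+2}{2}+1$ & $\binom{d+\lfloor k/2\rfloor}{d}+1$\\
\bottomrule
\end{tabular}
\end{center}
Every entry is both sufficient and necessary (Theorems~\ref{thm:main}
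and~\ref{thm:deep}). The earlier theory concerns the first two columns, and $k=2$ turns
out to be the only order at which the general formula can fail. The upper bound comes from
a linear program (Algorithm~\ref{alg:main}) that preserves moments only up to \emph{half}
the target order. Most of the work is in the lower bound.

Two further results describe when the additional offspring matter. If the smallest
eigenvalue of the splitting matrix is nonzero and simple, then for small $\eps$ every
optimal positive splitting has at most two offspring, so the restriction to binary
splitting costs nothing (Theorem~\ref{thm:exact}). If that eigenvalue is negative and
repeated, binary splitting at a stable local minimum loses an explicit term of order
$\eps^3$ (Theorem~\ref{thm:third}).

\paragraph{Related Works}
The closest results are Theorems~2.3--2.5 of \citet{liu2019} and the quartet splitting
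theorem of \citet{wu2020}, whose constraint on signed weights we adopt. The same
second-order rule has been applied to Gaussian splatting \citep{wang2025} and to data
reconstruction \citep{shen2026}. Another line of work asks whether duplicating a neuron at
a critical point yields a local minimum or a saddle
\citep{fukumizu2000,petzka2021,ding2026}. It does not address the number of copies needed
for the optimal decrease.

Our tools come from the truncated moment problem. Matching all moments up to degree $k$ by
the theorem of \citet{richter1957} would give accuracy $O(\eps^{k+1})$ with
$\binom{d+k}{d}$ offspring, which for fixed $k$ grows like $d^k$ instead of
$d^{\lfloor k/2\rfloor}$. The device of matching some integrals while controlling one more
by an inequality is used in kernel quadrature by \citet{hayakawa2022}. Lower bounds on
numbers of atoms are obtained from zeros of nonnegative polynomials by \citet{didio2018}
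and \citet{didio2021}. We use successive zero sets, as in facial reduction
\citep{borwein1981}, together with the recursive construction of interpolation nodes due to
\citet{radon1948}. One base case rests on the familiar principle that symmetric quartics
are minimized at points with two distinct coordinates \citep{riener2012,debus2024}; we
prove the version we need.

\paragraph{Background: Moments and Atoms}
Let $B$ be the closed Euclidean unit ball of $\R^d$, and $\PP_s$ the space of polynomials
of degree at most $s$ on $\R^d$, which has dimension $\binom{d+s}{d}$. For a measure $\nu$
we write $\nu(\varphi)=\int\varphi(u)\,d\nu(u)$, and $\delta_z$ is the unit mass at $z$.
We use Carath\'eodory's theorem in the following form \citep{richter1957}: given a
probability measure on a compact set and finitely many continuous functions, some finitely
supported probability measure on that set gives these functions the same integrals. A
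finite set $Z$ is \emph{$s$-unisolvent} if restriction from $\PP_s$ to $\R^Z$ is a
bijection. A measure on such a set is determined by its moments of degree at most $s$.

\section{Splitting Neurons to Arbitrary Order}

Section~\ref{sec:single} states the results for one neuron. Section~\ref{sec:deep} treats
the simultaneous splitting of many neurons in a deep network, and Section~\ref{sec:wass}
gives the $\infty$-Wasserstein form. All proofs are in Appendix~\ref{app}.

\subsection{Splitting a Single Neuron}\label{sec:single}

Consider a real-valued neuron $\sigma(\theta,x)$ with parameter $\theta\in\R^d$ and loss
\[
L(\theta)=\E_{x\sim\mathcal D}[\Phi(\sigma(\theta,x),x)].
\]
The second argument of $\Phi$ carries the label, and primes denote derivatives in the
first. A splitting replaces the neuron by $\sum_i w_i\sigma(\theta+\eps u_i,x)$, where
$u_i\in B$, $\sum_iw_i=1$ and $\sum_i|w_i|\le c$. The budget $c\ge1$ is fixed: $c=1$ gives
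the positive splittings of \citet{liu2019}, and $c>1$ the signed splittings of
\citet{wu2020}. We do not constrain the average displacement $\sum_iw_iu_i$.

We identify a splitting with the measure $\sum_iw_i\delta_{u_i}$. Let $\M$ be the set of
all signed measures on $B$ with mass $1$ and total variation at most $c$, and let
$\M_m\subset\M$ consist of those supported on at most $m$ points. For $\eps\in(0,1]$ put
\[
f_\nu(x)=\int\sigma(\theta+\eps u,x)\,d\nu(u),\qquad
\Lm_\eps[\nu]=\E[\Phi(f_\nu(x),x)].
\]
The steepest descent, and the best descent with $m$ offspring, are
\[
\Delta^*(\eps)=\min_{\nu\in\M}\Lm_\eps[\nu]-L(\theta),\qquad
\Delta_m(\eps)=\min_{\nu\in\M_m}\Lm_\eps[\nu]-L(\theta).
\]
We call the loss \emph{$r$-smooth with constants $K,\Lambda$} if, for every $x$,
\begin{itemize}
\item $\sigma(\cdot,x)$ is $C^r$ on $\theta+B$, and its derivatives of orders
$0,\dots,r$ have operator norm at most $K$;
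\item $\Phi(\cdot,x)$ is $C^3$ on $[-cK,cK]$, and its derivatives of orders $0,\dots,3$
are bounded by $\Lambda$.
\end{itemize}
Both minima then exist, because $\M$ and $\M_m$ are weakly compact and $\Lm_\eps$ is
continuous.

\begin{mydef}[\textbf{Offspring Number}]
For integers $d,k\ge1$, let
\[
m_c(d,k)=\binom{d+\lfloor k/2\rfloor}{d}+\mathbf 1_{\{c>1\}}\quad(k\ne2),
\qquad
m_c(d,2)=\begin{cases}2,&c=1,\\ \min(d+2,4),&c>1.\end{cases}
\]
\end{mydef}

\begin{thm}\label{thm:main}
Let $d,k\ge1$, $c\ge1$, $m=m_c(d,k)$ and $s=\lfloor k/2\rfloor$.

a) For every $(k+1)$-smooth loss and every $\eps\in(0,1]$,
\[
\Delta_m(\eps)-\Delta^*(\eps)\le C\eps^{k+1},
\]
where $C$ depends only on $c,K,\Lambda$. If $k\neq2$, then $(s+1)$-smoothness suffices,
and the right side may be replaced by $2c^2\Lambda K^2\eps^{2s+2}/((s+1)!)^2$.

b) Suppose $m\ge2$. There are $\gamma,K,\Lambda>0$, depending only on $d,k,c$, such that
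for every $\eps\in(0,1]$ some $(k+1)$-smooth loss with constants $K,\Lambda$ and convex
$\Phi$ satisfies
\[
\Delta_{m-1}(\eps)-\Delta^*(\eps)\ge\gamma\eps^k .
\]
If $c=1$ and $\eps$ is small, this loss also has $\nabla L(\theta)=0$ and
$\nabla^2L(\theta)\succeq I$.
\end{thm}

Part~a) holds at every $\theta$, stationary or not. By part~b), the count for positive
weights cannot be lowered even at stable local minima, which is where \citet{liu2019}
split. Together the two parts give the value of every budget: the worst-case loss from
allowing only $m$ offspring is of exact order $\eps^k$, where $k$ is the least integer with
$m_c(d,k)>m$. The hard loss in part~b) varies with $\eps$, under fixed derivative bounds.
Theorem~\ref{thm:deep}b removes this dependence by using a second neuron.

The half degree arises as follows. If two splittings share their moments up to degree $s$,
their outputs differ by $O(\eps^{s+1})$. The resulting change of loss is a linear term plus
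a remainder of size $O(\eps^{2s+2})$. The linear term need not be small, since it is enough
to make it nonpositive. Algorithm~\ref{alg:main} does so without using an additional
offspring.

\begin{algorithm}[t]
\caption{Reducing a Splitting at Order $2s+1$}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input:} a splitting $\nu\in\M$ supported on a finite set $X\subset B$, and
an integer $s\ge0$.
\STATE \textbf{1. Score the offspring} by
$U(z)=\E[\Phi'(f_\nu(x),x)\,\sigma(\theta+\eps z,x)]$ for $z\in X$.
\STATE \textbf{2. Find an optimal vertex} of the linear program
\[
\min_{w^+,w^-\ge0}\ \sum_{z}(w_z^+-w_z^-)U(z)
\quad\text{s.t.}\quad
\sum_z(w_z^+-w_z^-)z^\alpha=\nu(u^\alpha)\ \ (|\alpha|\le s),\quad
\sum_zw_z^-=\tfrac{c-1}2 .
\]
\STATE \textbf{3. Return} $\nu'=\sum_z(w^+_z-w^-_z)\delta_z$.
\end{algorithmic}
\end{algorithm}

A particular neuron may need far fewer offspring than the worst case. Recall the splitting
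matrix of \citet{liu2019},
\[
S=\E[\Phi'(\sigma(\theta,x),x)\,\nabla^2_{\theta\theta}\sigma(\theta,x)].
\]
Write $\lambda_1\le\lambda_2\le\cdots$ for its eigenvalues, with $\lambda_2=+\infty$ if
$d=1$.

\begin{thm}\label{thm:exact}
There is an absolute constant $C_0$ with the following property. Let the loss be
$4$-smooth, put $\eta=\Lambda K(1+cK)\eps$, and let $\nu$ be any minimizer of $\Lm_\eps$
over $\M$.

a) If $\lambda_1>C_0\eta$, the positive part of $\nu$ is supported on one point.

b) If $\lambda_1<-C_0\eta$ and $\lambda_2-\lambda_1>C_0\eta$, it is supported on at most
two points.

\noindent The same statements hold for the negative part of $\nu$, with $-S$ in place of
$S$.
\end{thm}

Thus for $c=1$ and a nonzero simple $\lambda_1$, we have $\Delta_2(\eps)=\Delta^*(\eps)$
for all small $\eps$. For $c>1$ we have $\Delta_4(\eps)=\Delta^*(\eps)$ for all small
$\eps$ when both extreme eigenvalues are nonzero and simple. In general the exact optimum
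need not be the symmetric splitting along an eigenvector.

When $\lambda_1$ is repeated, the next term is governed by a cubic form.

\begin{mydef}[\textbf{Cubic Splitting Index}]
Let $\Omega$ be the unit sphere of the eigenspace of $\lambda_1$. Define
\begin{align*}
S_3(u)&=\E\big[\Phi'(\sigma(\theta,x),x)\,\nabla_\theta^3\sigma(\theta,x)[u,u,u]\big],\\
\tau&=\min\{\nu(S_3):\ \nu\text{ is a probability measure on $\Omega$ with mean }0\}.
\end{align*}
\end{mydef}

\begin{thm}\label{thm:third}
Let $c=1$ and fix a $4$-smooth loss with $\nabla L(\theta)=0$,
$\nabla^2L(\theta)\succ0$ and $\lambda_1<0$. Let $q$ be the multiplicity of $\lambda_1$.
As $\eps\to0$,
\[
\Delta^*(\eps)=\frac{\eps^2}2\lambda_1+\frac{\eps^3}6\tau+O(\eps^4),
\qquad
\Delta_2(\eps)=\frac{\eps^2}2\lambda_1+O(\eps^4).
\]
Every measure attaining $\tau$ attains $\Delta^*(\eps)$ up to $O(\eps^4)$, and one such
measure has at most $q+1$ atoms. Moreover $\tau\le0$, with equality if and only if $S_3$
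agrees on $\Omega$ with a linear function.
\end{thm}

\subsection{Splitting Deep Neural Networks}\label{sec:deep}

By a \emph{smooth network} we mean a finite acyclic computation graph whose node
functions, including the final loss, are $C^\infty$, together with a compactly supported
data distribution. Some nodes are neurons $\sigma_\ell(\theta^{[\ell]},\cdot)$, with
$\theta^{[\ell]}\in\R^{d_\ell}$ for $\ell=1,\dots,n$. A splitting of the network replaces
each of them by $\int\sigma_\ell(\theta^{[\ell]}+\eps u,\cdot)\,d\nu_\ell(u)$, with
$\nu_\ell\in\M$ in the appropriate dimension. It is \emph{optimal} if it minimizes the loss
jointly over $(\nu_1,\dots,\nu_n)$. Let $S^{[\ell]}$ be the splitting matrix of neuron
$\ell$ in the unsplit network.

At higher orders the effects of splitting different neurons no longer add up. The counts
nevertheless stay the same, because the neurons can be reduced one at a time.

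\begin{thm}\label{thm:deep}
Let $k\ge1$ and $c\ge1$.

a) In every smooth network, some splitting with at most $m_c(d_\ell,k)$ offspring for each
neuron $\ell$ has loss within $O(\eps^{k+1})$ of the optimum.

b) If $m_c(d,k)\ge2$, there are a fixed smooth network of two neurons, each with $d$
parameters, and $\gamma>0$ such that the following holds for all $\eps\in(0,1]$. Every
splitting with fewer than $m_c(d,k)$ offspring per neuron has loss at least $\gamma\eps^k$
above the optimum.

c) In a smooth network, suppose $c=1$ and the smallest eigenvalue of $S^{[\ell]}$ is
nonzero and simple. Then, for all small $\eps$, every optimal splitting gives neuron $\ell$
at most two offspring. If $c>1$ and both extreme eigenvalues are nonzero and simple, the
same holds with four.
\end{thm}

\paragraph{Computational Efficiency}
Once the scores are known, Algorithm~\ref{alg:main} solves one linear program with
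$\binom{d+s}{d}+1$ equality constraints. It uses no derivatives of $\sigma$ in $\theta$.
It reduces a given splitting; we do not claim an efficient method for finding a
near-optimal one when $k\ge3$ and $d$ is large.

\subsection{Splitting as $\infty$-Wasserstein Steepest Descent}\label{sec:wass}

Let $c=1$. For a probability measure $\rho$ on parameters, write
$f_\rho(x)=\E_{\theta\sim\rho}[\sigma(\theta,x)]$ and
\[
\Lm[\rho]=\E[\Phi(f_\rho(x),x)],\qquad
S_\rho(\theta)=\E[\Phi'(f_\rho(x),x)\nabla^2_{\theta\theta}\sigma(\theta,x)].
\]
We have $W_\infty(\rho,\rho')\le\eps$ exactly when some coupling of $\rho$ and $\rho'$
moves no mass farther than $\eps$. The steepest descent from $\rho$ is
\[
\Delta^*(\rho,\eps)=\min\{\Lm[\rho']-\Lm[\rho]:\ W_\infty(\rho,\rho')\le\eps\}.
\]
Theorem~2.5 of \citet{liu2019} attains this value up to $O(\eps^2)$ at a nonstationary
point, and up to $O(\eps^3)$ at a stable local minimum. The next result attains it to any
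order, with constants independent of the width.

\begin{thm}\label{thm:wass}
Let $\rho=\sum_{j=1}^nw_j\delta_{\theta_j}$ with $w_j>0$. Assume that the loss is
$\max(k+1,4)$-smooth at each $\theta_j$, with common constants $K,\Lambda$.

a) Splitting each particle into at most $m_1(d,k)$ offspring yields some $\rho'$ with
$W_\infty(\rho,\rho')\le\eps$ and
\[
\Lm[\rho']-\Lm[\rho]\le\Delta^*(\rho,\eps)+C\eps^{k+1},
\]
where $C$ depends only on $K,\Lambda$. For $k\ne2$ the error is at most
$2\Lambda K^2\eps^{2\lfloor k/2\rfloor+2}\sum_jw_j^2$.

b) If every $S_\rho(\theta_j)$ satisfies the hypothesis of part a) or part b) of
Theorem~\ref{thm:exact}, then every $\rho'$ attaining $\Delta^*(\rho,\eps)$ is obtained by
splitting each particle into at most two offspring.
\end{thm}

The count in part~a) is optimal already for $n=1$, by Theorem~\ref{thm:main}b.

\section{An Example}

\paragraph{A Toy RBF Neuron}
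We give a case, computable by hand, in which a third offspring helps. Let $\mathcal D$ be
uniform on three unit vectors $x_1,x_2,x_3\in\R^2$ at angles $0,2\pi/3,4\pi/3$, and take
\[
\sigma(\theta,x)=\exp\big((1-\norm{\theta-x}^2)/2\big),\qquad \Phi(f,x)=(f-1/2)^2 .
\]
For $u=(\cos\varphi,\sin\varphi)$ we have
$\E[\sigma(\eps u,x)]=1-\eps^2/4+\eps^3\cos(3\varphi)/24+O(\eps^4)$. At $\theta=0$ this
gives $\nabla L=0$, $S=-I/2$ and $S_3(u)=\cos(3\varphi)/4$, and the Hessian is
$\nabla^2L=S+2\E[xx^\top]=I/2$. Hence $\tau=-1/4$, attained by equal weights at
$-x_1,-x_2,-x_3$. Theorem~\ref{thm:third} yields
\[
\Delta_3(\eps)=-\frac{\eps^2}4-\frac{\eps^3}{24}+O(\eps^4),\qquad
\Delta_2(\eps)=-\frac{\eps^2}4+O(\eps^4).
\]
So the remainder $O(\eps^3)$ in the theorem of \citet{liu2019} cannot be improved by any
choice of two offspring, whereas three offspring reduce it to $O(\eps^4)$.

\section{Conclusion}

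We have found the exact number of offspring needed for steepest descent at every order,
with positive or signed weights, and shown that a spectral gap makes the second-order
counts sufficient with no error. The results require smooth activations. The corresponding
counts for ReLU neurons, and the computational cost of finding higher-order splittings, are
left open.

\appendix
\section{Proofs}\label{app}

Throughout, $a=(c+1)/2$ and $b=(c-1)/2$. The elements of $\M$ are exactly the measures
\begin{equation}\label{eq:decomp}
\nu=a\mu_+-b\mu_-,\qquad \mu_+,\mu_-\text{ probability measures on }B.
\end{equation}
Indeed, the positive and negative parts of $\nu\in\M$ have masses $1+b'$ and $b'$ with
$b'\le b$, and we may add to both a mass $b-b'$ at a point of the support of $\nu$. When
$c=1$, all statements about $\mu_-$ are to be ignored.

\subsection{Proofs of the Upper Bound}

\begin{lem}\label{lem:lp}
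Let $\nu\in\M$, let $U$ be continuous on $B$, and let $s\ge0$. There is $\nu'\in\M$,
supported on at most $\binom{d+s}{d}+\mathbf 1_{\{c>1\}}$ points of the support of $\nu$,
which agrees with $\nu$ on $\PP_s$ and satisfies $\nu'(U)\le\nu(U)$.
\end{lem}

\begin{proof}
Apply Carath\'eodory's theorem to $\mu_+$ and $\mu_-$, preserving the integrals of $U$ and
of $\PP_s$. This reduces to the case where $\nu$ is supported on a finite set $X$. Consider
the linear program of Algorithm~\ref{alg:main} with this $U$. The weights of $a\mu_+$ and
$b\mu_-$ are feasible. The constraints force $\sum w_z^+=a$ and $\sum w_z^-=b$, so the
feasible set is a polytope and every feasible point defines an element of $\M$. An optimal
vertex has no more nonzero entries than there are equality constraints, namely
$\binom{d+s}{d}+1$. If $c=1$, then $w^-=0$, and these variables and the last constraint can
be deleted.
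\end{proof}

\begin{lem}\label{lem:two}
Let $\mu$ be a probability measure on $B$ and $p\in\PP_2$. Some probability measure $\mu'$
on at most two points of $B$ has the same mean as $\mu$ and satisfies $\mu'(p)\le\mu(p)$.
\end{lem}

\begin{proof}
This extends Theorem~2.3 of \citet{liu2019} to a nonzero mean. Let $z$ and $\Sigma$ be the
mean and covariance of $\mu$, and let $\lambda$ be the smallest eigenvalue of $\nabla^2p$,
with unit eigenvector $v$. Then
\[
\mu(p)=p(z)+\tfrac12\operatorname{tr}(\nabla^2p\,\Sigma)
\ge p(z)+\tfrac12\lambda\operatorname{tr}\Sigma,\qquad
0\le\operatorname{tr}\Sigma\le1-\norm z^2 .
\]
If $\lambda\ge0$ or $\norm z=1$, take $\mu'=\delta_z$. Otherwise the line $z+tv$ meets the
unit sphere at parameters $t_-<0<t_+$ with $t_-t_+=\norm z^2-1$. The measure on these two
points with mean $z$ has covariance $(1-\norm z^2)vv^\top$, and so has the required
property.
\end{proof}

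\begin{lem}\label{lem:reduce}
Under the hypotheses of Theorem~\ref{thm:main}a, for every $\nu\in\M$ there is
$\nu'\in\M_m$ with
\[
\Lm_\eps[\nu']-\Lm_\eps[\nu]\le
\begin{cases}
2c^2\Lambda K^2\eps^{2s+2}/((s+1)!)^2,&k\ne2,\\
c\Lambda K\eps^3/3+c^2\Lambda K^2\eps^4/2,&k=2.
\end{cases}
\]
\end{lem}

\begin{proof}
Let $U(u)=\E[\Phi'(f_\nu(x),x)\sigma(\theta+\eps u,x)]$, and suppose that $\nu'\in\M$ agrees
with $\nu$ on $\PP_s$. Subtracting from $u\mapsto\sigma(\theta+\eps u,x)$ its Taylor
polynomial of degree $s$ gives $|f_{\nu'}-f_\nu|\le2cK\eps^{s+1}/(s+1)!$. Expanding $\Phi$
about $f_\nu$ then gives
\begin{equation}\label{eq:lin}
\Lm_\eps[\nu']-\Lm_\eps[\nu]\le(\nu'-\nu)(U)
+\frac{2c^2\Lambda K^2\eps^{2s+2}}{((s+1)!)^2}.
\end{equation}
With $\nu'$ from Lemma~\ref{lem:lp}, the first term is nonpositive. This proves the claim
for $k\ne2$, and also for $k=2$ and $d=1$.

For $k=2$ and $d\ge2$, let $p$ be the quadratic Taylor polynomial of $U$ at $0$, so that
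$|U-p|\le\Lambda K\eps^3/6$ on $B$. Apply Lemma~\ref{lem:two} to $(\mu_+,p)$ and to
$(\mu_-,-p)$, and set $\nu'=a\mu_+'-b\mu_-'$. This measure has at most four atoms, and at
most two if $c=1$. It agrees with $\nu$ on $\PP_1$, and
$(\nu'-\nu)(U)\le2c\Lambda K\eps^3/6$. Now use \eqref{eq:lin}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}a}]
Apply Lemma~\ref{lem:reduce} to a minimizer of $\Lm_\eps$, and note that $2s+2\ge k+1$.
\end{proof}

\subsection{Proofs of the Lower Bound}

The plan is to confine the offspring to an $s$-unisolvent set using polynomials of degree
$k$, and to prescribe their weights through the moments of degree at most $s$.

Call a nonempty set $Z\subset B$ \emph{$k$-isolated} if there is a \emph{chain}
$p_1,\dots,p_r\in\PP_k$ such that the sets
\[
Z_0=B,\qquad Z_i=\{z\in Z_{i-1}:p_i(z)=0\}
\]
satisfy $p_i\ge0$ on $Z_{i-1}$ for all $i$, and $Z_r=Z$. Write $g(u)=1-\norm u^2$.

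\begin{lem}\label{lem:sep}
If $Z$ is $s$-unisolvent and $w\notin Z$, some $f\in\PP_{s+1}$ vanishes on $Z$ and has
$f(w)=1$.
\end{lem}

\begin{proof}
The Lagrange polynomials $\ell_z\in\PP_s$, $z\in Z$, sum to $1$, so $\ell_z(w)\ne0$ for
some $z$. Multiply $\ell_z$ by an affine function that vanishes at $z$ and equals
$1/\ell_z(w)$ at $w$.
\end{proof}

\begin{lem}\label{lem:iso}
Let $d\ge1$, $k\ge3$ and $s=\lfloor k/2\rfloor$. There is a $k$-isolated, $s$-unisolvent
set $Z\subset B$ whose convex hull has the origin in its interior.
\end{lem}

\begin{proof}
In Steps~1 and~3 we put $n=d+1$ and identify $\R^d$ with $\{u\in\R^n:\sum_iu_i=0\}$. Let
$\xi_i=e_i-\frac1n(1,\dots,1)$. Then $\sum_i\xi_i=0$, and for $i\ne j$,
\[
r_1:=\norm{\xi_i}=\sqrt{(n-1)/n},\qquad r_2:=\norm{\xi_i+\xi_j}=\sqrt{2(n-2)/n}.
\]
The set $V=\{\xi_i/r_1\}$ consists of the vertices of a regular simplex centered at the
origin.

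\medskip\noindent\emph{Step 1: $k=3$.}
Take $p_1=g$ and $p_2=\sum_i(r_1-u_i)\big(u_i+\frac{r_1}{n-1}\big)^2$. On the sphere,
$u_i=\langle u,\xi_i\rangle\le r_1$, so $p_2\ge0$. Equality holds exactly when each
coordinate is $r_1$ or $-r_1/(n-1)$. As the coordinates sum to zero, this means $u\in V$.
The set $Z=V$ is $1$-unisolvent.

\medskip\noindent\emph{Step 2: $k=4$ and $d\le2$.}
For $d=1$, the polynomial $u^2g$ isolates $\{0,\pm1\}$. For $d=2$, in the usual
coordinates, take
\[
p_1=u_2^2\,g,\qquad p_2=u_1^2(1-2u_2)^2+(1-4u_1^2)\,g .
\]
Then $Z_1$ is the union of the unit circle and the diameter $u_2=0$. On the circle
$p_2=u_1^2(1-2u_2)^2$, and on the diameter $p_2=(1-2u_1^2)^2$. Hence the chain isolates
\[
Z=\{(0,\pm1),\ (\pm\sqrt3/2,\,1/2),\ (\pm1/\sqrt2,\,0)\}.
\]
No three of the first four points are collinear, so the quadratics vanishing at them form a
two-dimensional space. It consists of the polynomials $\beta_1g+\beta_2u_1(1-2u_2)$. At the
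last two points these take the values $\beta_1/2\pm\beta_2/\sqrt2$, which both vanish only
if $\beta_1=\beta_2=0$. So $Z$ is $2$-unisolvent. In both cases the origin is interior to
the convex hull.

\medskip\noindent\emph{Step 3: $k=4$ and $d\ge3$.}
For $\beta\in\R$ let $F=\sum_i(u_i^4-\beta u_i^3)$. We claim that every minimizer of $F$ on
the unit sphere has exactly two distinct coordinate values. There cannot be only one. By
Lagrange multipliers, all coordinates are roots of a single cubic
$4t^3-3\beta t^2+\cdots$, so there are at most three values. Suppose that $u_1,u_2,u_3$ are
distinct. Then $u_1+u_2+u_3=3\beta/4$. Move these three coordinates along the circle on
which their sum and their sum of squares are fixed. By Newton's identities, along this
circle
\[
F=\big(4(u_1+u_2+u_3)-3\beta\big)\,u_1u_2u_3+\text{const}=\text{const},
\]
so every point of the circle is a minimizer. At all but finitely many of these points,
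$u_1,u_2,u_3,u_4$ are distinct. This contradiction proves the claim.

A point of the sphere with two coordinate values has, for some $1\le j<n$, exactly $j$
coordinates equal to $\sqrt{(n-j)/(nj)}$ and the others equal to $-\sqrt{j/(n(n-j))}$. The
product of these values is $-1/n$, and their sum $t_j$ is strictly decreasing in $j$. Each
coordinate satisfies $u_i^2=t_ju_i+1/n$, whence $\sum u_i^3=t_j$ and
$\sum u_i^4=t_j^2+1/n$. Choose $\beta=t_1+t_2$. At such a point
$F=(t_j-t_1)(t_j-t_2)+F_{\min}$, with $F_{\min}=1/n-t_1t_2$. So the minimizers are exactly
the points with $j=1$ or $j=2$, and the chain $p_1=\norm u^2g$,
$p_2=F-F_{\min}\norm u^2$ isolates
\[
Y=\{0\}\cup V\cup\{(\xi_i+\xi_j)/r_2:\ i<j\},\qquad |Y|=\binom{d+2}2+1 .
\]

No nonzero element of $\PP_2$ vanishes on $Y$. To see this, write such a polynomial as
$Q(u,u)+l(u)$, with $Q$ symmetric bilinear and $l$ linear. Put $Q_{ij}=Q(\xi_i,\xi_j)$ and
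$l_i=l(\xi_i)$. Vanishing on $Y$ gives
\[
Q_{ii}=-r_1l_i,\qquad 2Q_{ij}=(r_1-r_2)(l_i+l_j)\quad(i\ne j).
\]
Since $\sum_jQ_{ij}=0$ and $\sum_jl_j=0$, we obtain
$\big(-r_1+\frac{n-2}2(r_1-r_2)\big)l_i=0$. The coefficient is negative because
$r_2\ge r_1$. Hence $l=0$, and then $Q=0$.

The evaluations at points of $Y$ therefore span the dual of $\PP_2$. Those at $V$ are
independent, so $V$ extends to a $2$-unisolvent set $Z=Y\setminus\{w\}$. Appending to the
chain the cubic from Lemma~\ref{lem:sep} isolates $Z$.

\medskip\noindent\emph{Step 4: $k\ge5$, by induction on $d+k$.}
Let $Z'$ be the set for $(d,k-2)$, with chain $(p_i')$. It is $(s-1)$-unisolvent. Choose an
affine hyperplane $H=\{h=0\}$ that meets the interior of $B$ and misses $Z'$. The section
$H\cap B$ is a ball of dimension $d-1$. By induction it contains a set $Z''$ that is
$k$-isolated in $H\cap B$, with chain $(p_j'')$, and $s$-unisolvent for polynomials on $H$.
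If $d=1$, take $Z''=H$ and the empty chain.

Extend each $p_j''$ to an element of $\PP_k$ on $\R^d$, and let $f_j\in\PP_{s-1}$
interpolate $p_j''/h$ on $Z'$. Then $p_j''-hf_j$ vanishes on $Z'$ and equals $p_j''$ on
$H$. The chain $(h^2p_i')$ isolates $Z'\cup(H\cap B)$, and continuing it with
$(p_j''-hf_j)$ isolates $Z=Z'\cup Z''$.

If $f\in\PP_s$ vanishes on $Z$, then it vanishes on $H$, so $f=h\tilde f$ with
$\tilde f\in\PP_{s-1}$ vanishing on $Z'$. Thus $f=0$. Also
$|Z|=\binom{d+s-1}{d}+\binom{d+s-1}{d-1}=\binom{d+s}{d}$, so $Z$ is $s$-unisolvent. Its
convex hull contains that of $Z'$.
\end{proof}

\begin{lem}\label{lem:cert}
Let $m=m_c(d,k)\ge2$ and $s=\lfloor k/2\rfloor$. There are $\nu^*\in\M$, $p\in\PP_k$ and
$A,\gamma>0$ such that, with $y_\alpha=\nu^*(u^\alpha)$,
\begin{equation}\label{eq:cert}
\nu(p)+A\sum_{1\le|\alpha|\le s}\big(\nu(u^\alpha)-y_\alpha\big)^2\ge\nu^*(p)+\gamma
\qquad\text{for all }\nu\in\M_{m-1}.
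\end{equation}
If $c=1$, we can also require that $\nu^*$ has mean zero and $\nabla p(0)=0$.
\end{lem}

\begin{proof}
\emph{Step 1: the support.}
For a list $p_1,\dots,p_r\in\PP_k$, let $Z^+$ and $Z^-$ be the sets of points of $B$ at
which $(p_1,\dots,p_r)$ is lexicographically smallest and largest, respectively. Both are
nonempty by compactness. For $k\le2$ we use one polynomial:
\begin{center}
\begin{tabular}{llll}
\toprule
case & $p_1$ & $Z^+$ & $Z^-$\\
\midrule
$k=1$, $c>1$ & $-u_1$ & $\{e_1\}$ & $\{-e_1\}$\\
$k=2$, $c=1$ & $-u_1^2$ & $\{\pm e_1\}$ & not used\\
$k=2$, $c>1$, $d=1$ & $-u_1^2$ & $\{\pm e_1\}$ & $\{0\}$\\
$k=2$, $c>1$, $d\ge2$ & $u_2^2-u_1^2$ & $\{\pm e_1\}$ & $\{\pm e_2\}$\\
\bottomrule
\end{tabular}
\end{center}
For $k\ge3$, take the set $Z$ and the chain constructed in Lemma~\ref{lem:iso}, and append
a basis of $\mathcal I=\{f\in\PP_k:f|_Z=0\}$. Then $Z^+=Z$. Since $p_1$ is not constant,
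$Z^-$ is disjoint from $Z$. Moreover $Z^-$ is a single point. Indeed, every element of
$\mathcal I$ is constant on $Z^-$. Given $w\in Z^-$, take $f$ from Lemma~\ref{lem:sep}. As
$s+2\le k$, both $f$ and $u_if$ lie in $\mathcal I$, so $f=1$ and $u_i=w_i$ throughout
$Z^-$.

In every case, let $\nu^*=a\mu_+^*-b\mu_-^*$, where $\mu_\pm^*$ are probability measures
with support exactly $Z^\pm$. Then $\nu^*$ has exactly $m$ atoms. If $c=1$ we choose it
with mean zero, which is possible because the origin lies in the relative interior of the
convex hull of $Z^+$. The following uniqueness property holds:
\begin{equation}\label{eq:unique}
\parbox{0.8\textwidth}{if $\mu_\pm$ are probability measures on $Z^\pm$ and
$a\mu_+-b\mu_-$ agrees with $\nu^*$ on $\PP_s$, then $a\mu_+-b\mu_-=\nu^*$.}
\end{equation}
For $k=1$ both sets are single points. For $k=2$ the mean determines the weights. For
$k\ge3$, the set $Z^-$ is a single point and $Z^+$ is $s$-unisolvent.

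\medskip\noindent\emph{Step 2: lexicographic positivity.}
On the compact set $\M_{m-1}$ consider the continuous functions
\[
F_0(\nu)=\sum_{1\le|\alpha|\le s}(\nu(u^\alpha)-y_\alpha)^2,\qquad
F_i(\nu)=(\nu-\nu^*)(p_i)\quad(1\le i\le r).
\]
Write $\nu$ as in \eqref{eq:decomp}. Then
\[
F_1(\nu)=a\big(\mu_+(p_1)-\min_Bp_1\big)+b\big(\max_Bp_1-\mu_-(p_1)\big)\ge0 .
\]
Equality forces $\mu_+$ onto the minimizers of $p_1$ and $\mu_-$ onto its maximizers. In
that case the same argument on these two sets gives $F_2(\nu)\ge0$, and so on. If all of
$F_0,\dots,F_r$ vanished at $\nu$, then \eqref{eq:unique} would give
$\nu=\nu^*\notin\M_{m-1}$. Hence at every point of $\M_{m-1}$, the list $(F_0,\dots,F_r)$
has a nonzero entry, and the first such entry is positive.

\medskip\noindent\emph{Step 3: a single inequality.}
Suppose $F\ge0$ and $G$ are continuous on a compact set, and $G>0$ wherever $F=0$. Then
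$AF+G>0$ for all large $A$, because $F$ is bounded away from zero on the compact set
$\{G\le0\}$. Apply this fact on the sets $\{F_0=\dots=F_{i-1}=0\}$, for
$i=r-1,\dots,1$ in turn, starting from $G=F_r$. We obtain a linear combination $p$ of
$p_1,\dots,p_r$ with $(\nu-\nu^*)(p)>0$ on $\{F_0=0\}$. If $c=1$, then $s\ge1$, so deleting
the linear part of $p$ does not change $(\nu-\nu^*)(p)$ on that set. One more application,
with $F=F_0$, gives $AF_0(\nu)+(\nu-\nu^*)(p)>0$ on $\M_{m-1}$. Let $\gamma$ be its
minimum.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}b}]
Take $\nu^*,p,A,\gamma$ from Lemma~\ref{lem:cert}. Let $\mathcal D$ be uniform on the
$N=\binom{d+s}d$ multi-indices $\alpha$ with $|\alpha|\le s$. For $t\in\R$ define
\begin{equation}\label{eq:hard}
\begin{aligned}
\sigma_t(\vartheta,0)&=t^kp(\vartheta/t),& \Phi(f,0)&=Nf,\\
\sigma_t(\vartheta,\alpha)&=\vartheta^\alpha-t^{|\alpha|}y_\alpha,&
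\Phi(f,\alpha)&=NAf^2\qquad(\alpha\ne0).
\end{aligned}
\end{equation}
Since $\deg p\le k$, each $\sigma_t(\vartheta,\alpha)$ is a polynomial in $(\vartheta,t)$.
At $\theta=0$ these losses are therefore $(k+1)$-smooth with constants independent of
$t\in[-1,1]$. Choose $t=\eps$. Then
\[
\Lm_\eps[\nu]=\eps^k\nu(p)
+A\sum_{1\le|\alpha|\le s}\eps^{2|\alpha|}\big(\nu(u^\alpha)-y_\alpha\big)^2 .
\]
Because $\eps^{2|\alpha|}\ge\eps^k$, inequality \eqref{eq:cert} gives
$\Lm_\eps[\nu]\ge\Lm_\eps[\nu^*]+\gamma\eps^k$ for all $\nu\in\M_{m-1}$.

If $c=1$, then $k\ge2$, $\nabla p(0)=0$, and $y_\alpha=0$ for $|\alpha|=1$. Hence
$\nabla L(0)=0$ and
\[
\nabla^2L(0)=2AI+\eps^{k-2}\nabla^2p(0)+O(A\eps^2).
\]
Increasing $A$ preserves \eqref{eq:cert}, so we may assume from the start that
$A\ge1+\norm{\nabla^2p(0)}$. Then $\nabla^2L(0)\succeq I$ for small $\eps$.
\end{proof}

\subsection{Proofs of Exact Binary Splitting}

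\begin{lem}\label{lem:trig}
There is an absolute constant $C_1$ with the following property. If $T$ is a trigonometric
polynomial of degree at most $2$, $R\in C^4(\R/2\pi\mathbb Z)$, and $T+R$ vanishes together
with its derivative at three distinct points, then
$\norm T_\infty\le C_1\norm R_{C^4}$.
\end{lem}

\begin{proof}
Otherwise there are such pairs with $\norm{T_j}_\infty=1$ and $\norm{R_j}_{C^4}\to0$. Pass
to a subsequence along which $T_j\to T$ and the three zeros converge. Suppose $i$ of them
have the same limit. By Rolle's theorem, each derivative of $T_j+R_j$ of order at most
$\min(2i-1,4)$ has a zero tending to that limit. So $T$ vanishes there to order at least
$\min(2i,5)$. In total $T$ has at least five zeros counted with multiplicity, whereas a
nonzero trigonometric polynomial of degree at most $2$ has at most four.
\end{proof}

\begin{lem}\label{lem:wells}
There is an absolute constant $C_0\ge1$ with the following property. Let $S$ be symmetric
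with eigenvalues $\lambda_1\le\lambda_2\le\cdots$, and let $U\in C^4(B)$ be such that
$\norm{\nabla^2U-S}$, $\norm{\nabla^3U}$ and $\norm{\nabla^4U}$ are at most $\eta$ on $B$.
If $\lambda_1>C_0\eta$, then $U$ has one minimizer on $B$. If $\lambda_1<-C_0\eta$ and
$\lambda_2-\lambda_1>C_0\eta$, then it has at most two.
\end{lem}

\begin{proof}
In the first case $U$ is strictly convex. In the second, $\nabla^2U$ has a negative
eigenvalue everywhere, so all minimizers lie on the unit sphere. This settles $d=1$, and we
assume $d\ge2$.

We begin with a perturbed form of the trust-region argument \citep{more1983}. At a
minimizer $z$ we have $\nabla U(z)=-\kappa z$ for some $\kappa\in\R$. Let $w\ne z$ be on the
sphere and put $e=(w-z)/\norm{w-z}$. Since $-z^\top(w-z)=\norm{w-z}^2/2$, Taylor's theorem
gives
\[
U(w)-U(z)=\tfrac12\norm{w-z}^2\big(\kappa+e^\top Se+\zeta\big),\qquad|\zeta|\le\eta .
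\]
Every unit vector $e$ with $e^\top z<0$ arises from some $w$. By evenness and continuity,
$\kappa+e^\top Se+\eta\ge0$ for all unit vectors $e$, so $\kappa\ge-\lambda_1-\eta$. If $w$
is also a minimizer, its direction $e$ therefore satisfies
\begin{equation}\label{eq:chord}
e^\top Se\le\eta-\kappa\le\lambda_1+2\eta .
\end{equation}

Suppose there are three minimizers. They lie on a circle contained in the sphere, with
center $o\in B$ and radius $r\in(0,1]$. Restrict the quadratic form $\nabla^2U(o)$ to the
directions of the plane of this circle. Let $\omega_1\le\omega_2$ be its eigenvalues, with
orthonormal eigenvectors $v_1,v_2$. By \eqref{eq:chord}, $\omega_1\le\lambda_1+3\eta$. By
the Courant--Fischer theorem, $\omega_2\ge\lambda_2-\eta$. Write
\[
U\big(o+r(v_1\cos\varphi+v_2\sin\varphi)\big)-\min_BU=T(\varphi)+R(\varphi),
\]
where $R$ comes from the remainder $W$ of the second-order Taylor expansion of $U$ at $o$.
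Then $T$ is a trigonometric polynomial of degree at most $2$, and its coefficient of
$\cos2\varphi$ is $r^2(\omega_1-\omega_2)/4$. On the circle,
$\norm{\nabla^jW}\le\eta r^{3-j}$ for $0\le j\le4$, where the case $j=4$ uses $r\le1$. The
chain rule gives $\norm R_{C^4}\le C_2\eta r^3$ with $C_2$ absolute. The function $T+R$ is
nonnegative and has three zeros, so Lemma~\ref{lem:trig} applies:
\[
\frac{r^2}4(\lambda_2-\lambda_1-4\eta)\le\frac{r^2}4(\omega_2-\omega_1)
\le2\norm T_\infty\le2C_1C_2\eta r^3 .
\]
This contradicts the hypothesis if $C_0=4+8C_1C_2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:exact}}]
Put $U(u)=\eps^{-2}\E[\Phi'(f_\nu(x),x)\sigma(\theta+\eps u,x)]$. The set $\M$ is convex,
and differentiating $\Lm_\eps$ along segments from $\nu$ shows that $\nu'(U)\ge\nu(U)$ for
all $\nu'\in\M$. So in \eqref{eq:decomp}, $\mu_+$ is supported on the minimizers of $U$ and
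$\mu_-$ on its maximizers. Since $|f_\nu(x)-\sigma(\theta,x)|\le cK\eps$,
\[
\norm{\nabla^2U-S}\le\Lambda cK^2\eps+\Lambda K\eps=\eta,\qquad
\norm{\nabla^3U}\le\Lambda K\eps,\qquad\norm{\nabla^4U}\le\Lambda K\eps^2 .
\]
Apply Lemma~\ref{lem:wells} to $(U,S)$ and to $(-U,-S)$. The positive and negative parts of
$\nu$ are dominated by $a\mu_+$ and $b\mu_-$, which gives the result.
\end{proof}

\subsection{Proof of the Third-Order Expansion}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:third}}]
Constants in this proof depend on the loss but not on $\nu$ or $\eps$. Write
$\nabla^2L(\theta)=S+T$, where $T=\E[\Phi''\,\nabla\sigma\nabla\sigma^\top]$. Let $\nu$ be a
probability measure on $B$ with mean $z$. Then
$f_\nu-\sigma(\theta,\cdot)=\eps\nabla\sigma^\top z+O(\eps^2)$. Expand $\Phi$ to second
order, and in the linear term expand $\sigma$ to third order. As $\nabla L(\theta)=0$,
\begin{equation}\label{eq:exp}
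\Lm_\eps[\nu]-L(\theta)=\frac{\eps^2}2\big(\lambda_1+Q(\nu)\big)+\frac{\eps^3}6\nu(S_3)
+O(\eps^3\norm z+\eps^4),
\end{equation}
where $Q(\nu)=\nu(u^\top Su)+z^\top Tz-\lambda_1$.

\medskip\noindent\emph{Step 1: upper bounds.}
If $\nu$ is supported on $\Omega$ and has mean zero, then $Q(\nu)=0$. Taking a measure that
attains $\tau$ gives the upper bound for $\Delta^*$. Lemma~\ref{lem:lp}, applied in the
eigenspace $E$ of $\lambda_1$ with $s=1$ and $U=S_3$, provides one with at most $q+1$
atoms. Taking $(\delta_v+\delta_{-v})/2$ with $v\in\Omega$ gives the upper bound for
$\Delta_2$ and shows that $\tau\le0$.

\medskip\noindent\emph{Step 2: growth of $Q$.}
Let $D(u)$ be the distance from $u$ to $\Omega$, and put $J=\norm z+\nu(D)$. The covariance
of $\nu$ has trace at most $1$ and $\lambda_1<0$, so for some $\gamma_1>0$,
\[
Q(\nu)=\nu\big((u-z)^\top S(u-z)\big)-\lambda_1+z^\top\nabla^2L(\theta)z
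\ge\gamma_1\norm z^2 .
\]
Let $u_E$ be the projection of $u\in B$ onto $E$. Then
$D(u)^2=\norm u^2+1-2\norm{u_E}\le2(1-\norm{u_E}^2)$. Since $S-\lambda_1I$ is positive
definite on $E^\perp$, there is $\gamma_2>0$ with
\[
u^\top Su-\lambda_1=|\lambda_1|(1-\norm u^2)+u^\top(S-\lambda_1I)u
\ge2\gamma_2(1-\norm{u_E}^2)\ge\gamma_2D(u)^2 .
\]
Hence $Q(\nu)\ge\gamma_2\nu(D)^2-\norm T\norm z^2$. The two bounds on $Q$ together give
$Q(\nu)\ge\gamma_3J^2$ with $\gamma_3>0$.

\medskip\noindent\emph{Step 3: the cubic term.}
For $y\in E\cap B$, let $\psi(y)$ be the minimum of $\mu(S_3)$ over probability measures
$\mu$ on $\Omega$ with mean $y$. This function is finite and convex, so it has a
subgradient $\ell\in E$ at $0$. Thus
\begin{equation}\label{eq:sub}
S_3(v)\ge\psi(v)\ge\tau+\ell^\top v\qquad(v\in\Omega).
\end{equation}
If $\tau=0$, the odd function $S_3(v)-\ell^\top v$ is nonnegative on $\Omega$, hence zero.
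Conversely, if $S_3$ is linear on $\Omega$, then clearly $\tau=0$. By \eqref{eq:sub} and
Lipschitz continuity, $S_3(u)\ge\tau+\ell^\top u-CD(u)$ on $B$. Therefore
$\nu(S_3)\ge\tau-CJ$.

If $\nu$ has at most two atoms, move them to nearest points $v_1,v_2\in\Omega$, keeping
their weights $w$ and $1-w$. The new mean has norm at most $J$. This forces $|2w-1|\le J$,
and then $\norm{v_1+v_2}\le4J$. Since $S_3$ is odd and Lipschitz on $B$, we get
$\nu(S_3)\ge-CJ$ in this case.

Insert these bounds in \eqref{eq:exp}. The terms involving $J$ are at least
$\gamma_3\eps^2J^2/2-C\eps^3J\ge-C'\eps^4$, which proves both lower bounds.
\end{proof}

\subsection{Proofs for Deep Networks and $\infty$-Wasserstein Descent}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:deep}}]
On compact sets, a split node function and each of its derivatives are bounded uniformly in
$\nu_\ell\in\M$ and $\eps\le1$. It also depends continuously on $\nu_\ell$, and differs from
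the unsplit node function by $O(\eps)$ in $C^1$. By induction along the graph, all
activations stay in a fixed compact set and the loss is continuous in
$(\nu_1,\dots,\nu_n)$. So an optimal splitting exists.

Fix the splittings of all neurons other than $\ell$. As the graph is acyclic, the input of
neuron $\ell$ does not depend on $\nu_\ell$. The loss as a function of $\nu_\ell$ is thus of
the form in Section~\ref{sec:single}. For each $r$ it is $r$-smooth, with constants
independent of $\eps$ and of the other splittings. By the chain rule, its splitting matrix
is $S^{[\ell]}+O(\eps)$.

a) Start from an optimal splitting and apply Lemma~\ref{lem:reduce} to
$\nu_1,\dots,\nu_n$ in turn. Each replacement raises the loss by at most $O(\eps^{k+1})$.

b) Let the first neuron be $\vartheta'\mapsto\vartheta'_1/c$, at $\vartheta'=0$. After
splitting, its output $t$ can be any number in $[-\eps,\eps]$, and no other. Let the second
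neuron, at $\vartheta=0$, take the input $(t,\alpha)$ and return
$\sigma_t(\vartheta,\alpha)$ from \eqref{eq:hard}. Interpolating in $\alpha$ makes all node
functions polynomial. Let $G(\nu,t)$ be the loss \eqref{eq:hard} when the second neuron is
split according to $\nu$. Choose $\kappa$ such that $|\partial_tG|\le\kappa$ for all
$\nu\in\M$, $|t|\le1$ and $\eps\le1$, and give the network the loss $G(\nu,t)-\kappa t$.
This network does not depend on $\eps$. Its loss is nonincreasing in $t$. By the proof of
Theorem~\ref{thm:main}b, for $\nu\in\M_{m-1}$ with $m=m_c(d,k)$ and for $|t|\le\eps$,
\[
G(\nu,t)-\kappa t\ge G(\nu,\eps)-\kappa\eps
\ge G(\nu^*,\eps)-\kappa\eps+\gamma\eps^k .
\]
The value $G(\nu^*,\eps)-\kappa\eps$ is attained by a splitting, so it is at least the
optimum.

c) In an optimal splitting, $\nu_\ell$ minimizes the loss with the other splittings fixed.
For small $\eps$, Theorem~\ref{thm:exact} applies to this loss, since its splitting matrix
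is $S^{[\ell]}+O(\eps)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:wass}}]
Condition a coupling on its first coordinate. This shows that
$W_\infty(\rho,\rho')\le\eps$ if and only if $\rho'=\sum_jw_j\rho_j$, where $\rho_j$ is the
law of $\theta_j+\eps u$ for $u\sim\nu_j$ and each $\nu_j$ is a probability measure on $B$.
Let $\rho^*$ be a minimizer, written in this form.

a) With the other measures fixed, the loss as a function of $\nu_j$ is a single-neuron loss
for the neuron $w_j\sigma$, with constants $w_jK$ and $\Lambda$. Apply
Lemma~\ref{lem:reduce} to $\nu_1,\dots,\nu_n$ in turn and add the errors, using
$\sum_jw_j^2\le\sum_jw_j=1$.

b) As in the proof of Theorem~\ref{thm:exact}, $\nu_j$ is supported on the minimizers of
\[
U_j(u)=\eps^{-2}\E[\Phi'(f_{\rho^*}(x),x)\,\sigma(\theta_j+\eps u,x)].
\]
Since $|f_{\rho^*}-f_\rho|\le K\eps$, Lemma~\ref{lem:wells} applies to $U_j$ with
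$S=S_\rho(\theta_j)$ and $\eta=\Lambda K(1+K)\eps$. So each $\nu_j$ has at most two atoms.
\end{proof}

\end{document}
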